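\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\bsq}{{\vrule height .9ex width .8ex depth -.1ex }}
\newcommand{\La}{\Lambda}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\Af}{{\mathbb A}_f}
\newcommand{\diag}{\mathop{\rm diag}}
\newcommand{\rank}{\mathop{\rm rank}}

\begin{document}
\begin{center}
{\large {\bf Lattices That Are Intersections of Congruent Cubic Lattices\\ Need at Most Six}} \\
\vspace{\baselineskip}
Claude. Autonomous unpublished manuscript \\
\vspace{1.5\baselineskip}
{\bf ABSTRACT}
\end{center}

Suppose an $n$-dimensional lattice $\La$ is the intersection of some number of congruent cubic lattices in $\RR^n$.
This paper shows that $\La$ is then the intersection of at most six congruent cubic lattices, possibly of a different size.
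The best possible bound is $1,1,2,3,4,5,5,5$ in dimensions $1$ to $8$, and $6$ in every higher dimension.
The lattices $\La$ that occur are characterized by $p$-adic conditions.
Six is also the bound, and is best possible for $n\ge 9$, when the components are similar to $A_2^{n/2}$ or $D_4^{n/4}$ with $n \ge 5$.
For every even unimodular lattice, and every Barnes-Wall lattice of dimension at least $8$, two components of any one of these three kinds are enough.

\section{Introduction}

A lattice in $\RR^n$ is {\em cubic} if it is similar to $\ZZ^n$.
Cubic lattices are the easiest ones to quantize with, and Sloane and Beferull-Lozano \cite{SB} studied representations
\begin{equation}\label{Eq1}
\La=\La_1\cap\cdots\cap\La_r
\end{equation}
of a given $n$-dimensional lattice in which the $\La_i$ are congruent to each other and are cubic, or else similar to $A_2^{n/2}$ or $D_4^{n/4}$.
They were looking for symmetric decompositions, and in these $r$ is large.
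It is 21 for the Coxeter-Todd lattice, 4095 for the Leech lattice, and unbounded for the Barnes-Wall lattices $BW_n$.
They also noticed that two cubic lattices will do for $D_4$ and $E_8$ if symmetry is given up.

The Leech lattice behaves in the same way, as one can see from McKay's construction \cite{McK}, \cite{Chap}.
Let $Y$ be a skew conference matrix of order 12, so that $Y^T=-Y$ and $Y^2=-11I$.
The Leech lattice is generated by $2\ZZ^{24}$ and the first twelve rows of
$$
\frac12\left[\begin{array}{cc} I & Y+2I\\ Y-2I & I\end{array}\right].
$$
The other twelve rows also lie in the lattice, and all 24 are orthogonal vectors of norm 4.
So the Leech lattice is the sum of two congruent cubic lattices and, being self-dual, is the intersection of their duals.

This suggests a question.
If \eqref{Eq1} is possible at all, how large can the least $r$ be?
It turns out that two is not always enough, but that there is a bound independent of the dimension.

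\begin{theorem}\label{T1}
Let $c(n)$ be the number given in Table~\ref{TS}.
An $n$-dimensional lattice that is an intersection of congruent cubic lattices is an intersection of at most $c(n)$ congruent cubic lattices, whose size may differ from that of the original ones.
For no $n$ can $c(n)$ be replaced by a smaller number.
\end{theorem}

\begin{table}[htb]
$$
\begin{array}{ccl}
n & c(n) & \mbox{Gram matrix of } \La^\ast \\[+.05in]
1,2 & 1 & I\\
3 & 2 & \diag(1,1,5)\\
4 & 3 & \diag(1,1,1,9)\\
5 & 4 & \diag(1,1,1,3,9)\\
6 & 5 & \diag(1,1,1,3,3,9)\\
7 & 5 & \diag(1,1,1,3,3,9,27)\\
8 & 5 & \diag(1,1,1,3,3,9,27,27)\\
\ge 9 & 6 & \diag(1,1,1,3,3,5,27,27,45)\oplus 9I_{n-9}
\end{array}
$$
\caption{The bound $c(n)$, and the dual of a lattice $\La$ that attains it.}
\label{TS}
\end{table}

For instance, the rectangular lattice in $\RR^9$ whose edges have squared lengths
$3$, $5$, $5$, $27$, $45$, $45$, $135$, $135$, $135$
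is the intersection of six congruent cubic lattices, but not of five.
The freedom to choose the size of the cubes is essential (see Section 8).

We can also say which lattices occur.
Call a rational lattice $M$ {\em null-generated at the prime $p$} if $M\otimes\ZZ_p$ is generated by vectors of norm 0.
Lemma~\ref{L1} gives a simple test for this.

\begin{theorem}\label{T2}
A lattice of dimension $n\ge3$ is an intersection of congruent cubic lattices if and only if it is similar to a sublattice $\Gamma$ of $\ZZ^n$ such that

{\rm (a)} $\Gamma^\ast$ is null-generated at every odd prime, and

{\rm (b)} $\Gamma^\ast$ is null-generated at $2$, or $\Gamma$ has odd index in $\ZZ^n$, or $n\equiv4 \pmod 8$ and $\Gamma$ is a sublattice of odd index in $D_n$.
\end{theorem}

The next result covers the components $A_2^{m}$ $(m\ge3)$ and $D_4^{m}$ $(m\ge2)$, among many others.

\begin{theorem}\label{T3}
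Let $K$ be a rational lattice of dimension $n\ge5$ whose dual is null-generated at every prime.
An $n$-dimensional lattice is an intersection of congruent lattices similar to $K$ if and only if it is similar to a sublattice $\Gamma$ of $K$ with $\Gamma^\ast$ null-generated at every prime.
Six components then suffice.
If $n\ge9$, then for every such $K$ there is a lattice that requires six.
\end{theorem}

\begin{theorem}\label{T4}
Let $\La$ be an even unimodular lattice or a Barnes-Wall lattice, of dimension $n\ge8$, and let $K$ be any $n$-dimensional lattice similar to a sublattice of $\ZZ^n$ (such as $\ZZ^n$, $A_2^{n/2}$ or $D_4^{n/4}$).
Then $\La$ is the intersection of two congruent lattices similar to $K$.
The Coxeter-Todd lattice is the intersection of two congruent lattices similar to $A_2^6$.
\end{theorem}

Intersections of rotated copies of a lattice are known in crystallography as {\em multiple coincidence site lattices}.
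They have been described and counted for planar lattices by Baake and Grimm \cite{BG}, and for the three-dimensional simple, body-centered and face-centered cubic lattices by Zeiner and Baake (\cite{Z}, \cite[Section 12]{BZ}).
There the component lattice is held fixed, and the tools are cyclotomic integers and quaternions.
A related local result is Tu's theorem \cite{Tu} that a finite intersection of maximal orders in a $p$-adic $2\times2$ matrix algebra is an intersection of at most three.
We know of no earlier bound or characterization that is valid in all dimensions.

The proofs have a local and a global part.
The local part is the main new ingredient.
It explains the number six as $2+4$: two for a hyperbolic plane, and four for the largest dimension of a $p$-adic quadratic space without null vectors.
The global part combines strong approximation with the decay of matrix coefficients.
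That method is familiar from the equidistribution of Hecke points \cite{COU} and of Kneser neighbors \cite{Chen}; see also \cite{HJ}.

Section 2 fixes the notation, and Sections 3 and 4 contain the local and global arguments.
Theorems~\ref{T1} and \ref{T2} are proved in Section 5, and Theorems~\ref{T3} and \ref{T4} in Sections 6 and 7.

\section{Notation}

We work throughout with the dual lattices.
Equation \eqref{Eq1} is equivalent to
$$
\La^\ast=\La_1^\ast+\cdots+\La_r^\ast
$$
(\cite[Lemma 1]{SB}), so the problem is to write $M=\La^\ast$ as a sum of congruent lattices similar to $J=K^\ast$.
If this can be done, we may apply a similarity to make one summand equal to $J$.
Then $\La\subseteq K$, and $M$ and all the summands lie in the rational space $V=\QQ J$.

The {\em norm} of $x$ is $(x,x)$, and $q(x)=\frac12(x,x)$, so that $q(x+y)=q(x)+q(y)+(x,y)$.
A lattice is {\em rational} if all its inner products are rational.
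We put $V_p=V\otimes\QQ_p$ and $M_p=M\otimes\ZZ_p$.
A lattice on $V$ is determined by its completions, and finitely many of these may be changed at will.

A {\em $\ZZ_p$-lattice} is a free $\ZZ_p$-module of finite rank with a nondegenerate $\QQ_p$-valued inner product.
A vector or submodule is {\em null} if $q$ vanishes on it, and a $\ZZ_p$-lattice is {\em null-generated} if its null vectors generate it.
The symbol $\perp$ denotes an orthogonal direct sum.
An {\em even plane} is a unimodular $\ZZ_p$-lattice $P$ of rank 2 with $q(P)\subseteq\ZZ_p$.
An example is the hyperbolic plane $H=\ZZ_pe+\ZZ_pf$, where $q(e)=q(f)=0$ and $(e,f)=1$.
The spinor norm is denoted by $\theta$.

We use the following standard facts \cite[Sections 63, 91--93, 101]{OM}.

(F1) A quadratic space over $\QQ_p$ of dimension $d \ge 5$ has a nonzero null vector, and contains a copy of every space of dimension at most $d-3$.

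(F2) A $\ZZ_p$-lattice is an orthogonal sum of Jordan constituents.
The constituent {\em of scale $p^s$} is a unimodular lattice with its form multiplied by $p^s$.
A unimodular lattice has an orthogonal basis, unless $p=2$ and it is even, in which case it is an orthogonal sum of even planes.

(F3) A unimodular lattice has an even plane as an orthogonal summand if its rank is at least 2 ($p$ odd) or at least 3 ($p=2$).
(For $p=2$ and an orthogonal basis, use $e_1+e_2$ and $e_2+e_3$.)
On an even plane $q$ takes every unit value, by Hensel's lemma.

(F4) A unimodular lattice on the standard space $\QQ_p^n$ that contains a vector of unit norm is isometric to $\ZZ_p^n$.

(F5) If $V$ is positive definite and $n\ge3$, then $\theta(SO(V))$ contains every positive rational.
The group $\theta(SO(J_p))$ contains all units if $p$ is odd and $J_p$ has a Jordan constituent of rank at least 2.
The same holds for $p=2$ if $J$ is cubic and $n\ge3$ (use the reflections in $e_1$, $e_1+e_2+e_3$ and $2e_1+e_2$).

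\section{Writing a $p$-adic lattice as a sum of null submodules}

In this section all lattices are over $\ZZ_p$, and $p=2$ is allowed.
The first lemma is elementary (compare \cite[Section 2]{SP}).

\begin{lemma}\label{L1}
Scale the form on $M$ so that $q(M)$ generates the ideal $\ZZ_p$.
The following are equivalent:

{\rm (i)} $M$ is null-generated;

{\rm (ii)} $M$ is generated by vectors $x$ with $q(x)\in p\ZZ_p$;

{\rm (iii)} there are $x,y\in M$ with $q(x)\in p\ZZ_p$ and $(x,y)$ a unit;

{\rm (iv)} $M=H\perp M'$ for some $M'$.
\end{lemma}

\paragraph{Proof.}
Clearly (i) implies (ii).
If (ii) held and (iii) failed, then $q$ would be divisible by $p$ on all of $M$.
Given (iii), Hensel's lemma provides $t\in p\ZZ_p$ for which $e=x+ty$ is null.
Then $(e,y)$ is a unit, which we make equal to 1 by rescaling $y$.
The vectors $e$ and $f=y-q(y)e$ span a copy of $H$, and this splits off because $M$ is integral.
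Given (iv), $M$ is generated by the null vectors $e$, $f$ and $e+x-q(x)f$, $x\in M'$.~~~$\bsq$

\vspace{.5\baselineskip}
For odd $p$, condition (iii) says that the first Jordan constituent, rescaled to be unimodular, represents zero nontrivially mod $p$.
This is automatic if that constituent has rank at least 3.

\begin{lemma}\label{L2}
If $C$ has rank at least $4$ and $C^\ast\subseteq C$, then $q(C)\supseteq\ZZ_p$.
\end{lemma}

\paragraph{Proof.}
The lattice $C^\ast$ is integral, and every integral $D\supseteq C^\ast$ satisfies $D\subseteq D^\ast\subseteq C$.
Choose a maximal such $D$.
A constituent of $D$ of scale $p^s$, $s\ge1$, has no primitive vector $x$ of norm divisible by $p^2$, since otherwise $x/p$ could be adjoined to $D$.
Hence $D=D_0\perp D_1$, with scales $1$ and $p$, and $\rank D_1\le2$.
For $p=2$ we even have $\rank D_1\le1$, because $q \bmod 2$ is additive on $D_1$.

By (F3), $D_0=P\perp D_0'$ for an even plane $P$, and $q(P)$ contains 0 and every element of $\ZZ_p$ of even valuation.
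It remains to represent $pw$ when $w$ is a unit.
The lattice $D'=D_0'\perp D_1$ has rank at least 2, and it is enough to find $y\in D'$ with $pw-q(y)\in q(P)$.
Any $y$ for which $q(y)$ is a unit will do, so suppose there is none.

If $p$ is odd then $D_0'=0$ and $D_1$ has rank 2, so $q/p$ takes the value $w$ on $D_1$.

If $p=2$ then $D_1=0$, and $D'$ is unimodular but not even.
Take orthogonal $e_1,e_2\in D'$ with unit norms $u_1,u_2$.
Since $q(e_1+e_2)$ is not a unit, $u_1\equiv-u_2\pmod4$.
So $w-u_i\equiv2\pmod4$ for one value of $i$, and $2w-q(2e_i)=2(w-u_i)$ has valuation 2.~~~$\bsq$

\vspace{.5\baselineskip}
The next lemma is the reason that our bounds do not depend on $n$.

\begin{lemma}\label{L3}
Every $\ZZ_p$-lattice of rank at least $4$ is a direct sum $N_1\oplus N_2\oplus N_3\oplus F$, not necessarily orthogonal, in which the $N_i$ are null and $F$ has rank $4$.
\end{lemma}

\paragraph{Proof.}
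We first write the lattice as an orthogonal sum of blocks of rank 1 or 2, ordered in such a way that for each block $B$, and the sum $T$ of the blocks before it, there is a $c\ne0$ with
\begin{equation}\label{Eq2}
cT^\ast\subseteq T \quad\mbox{and}\quad q(B)\subseteq c\ZZ_p ~.
\end{equation}
Take the Jordan constituents in order of increasing $s$.
For odd $p$, diagonalize the constituent of scale $p^s$ and use $c=p^s$.
For $p=2$, (F3) splits it into a block of rank at most 2 and a number of rescaled even planes.
Put that block first, with $c=2^{s-1}$, and then the even planes, with $c=2^s$.

We now adjoin the blocks one at a time.
Some initial sum has rank 4 or 5.
In rank 4 there is nothing to prove, and in rank 5 we let $N_1$ be spanned by a primitive null vector, using (F1).

Suppose that $T=N_1\oplus N_2\oplus N_3\oplus F$ has rank $t$, and let the next block $B$ have basis $y_1$ or $y_1,y_2$.
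Number the $N_i$ so that their ranks satisfy $d_1\le d_2\le d_3$.
As $d_1+d_2+d_3=t-4$, we have $t-2d_i\ge4$ for $i=1,2$.
For such an $i$, let $N_i^\perp$ be the orthogonal complement of $N_i$ in $T$.
It is a direct summand of $T$, and $N_i^\perp=N_i\oplus C$, where $C$ is nondegenerate of rank $t-2d_i$.

We claim that $cC^\ast\subseteq C$.
If $v\in C^\ast$, the functional $(v,\cdot)$ is $\ZZ_p$-valued on $N_i^\perp$ and vanishes on $N_i$.
It extends to a functional $(w,\cdot)$ on $T$ with $w\in T^\ast$.
By \eqref{Eq2}, $cw\in N_i^\perp$.
The component of $cw$ in $C$ has the same inner products with $C$ as $cv$ has, so it equals $cv$.
This proves the claim.

Lemma~\ref{L2}, applied to $C$ with its form divided by $c$, now gives $z_i\in C$ with $q(z_i)=-q(y_i)$.
The vector $y_i+z_i$ is null and orthogonal to $N_i$.
Adjoining it to $N_i$, for each basis vector $y_i$, gives the required decomposition of $T\perp B$.~~~$\bsq$

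\vspace{.5\baselineskip}
Let $M=H\perp M'$ with $q(M')\subseteq\ZZ_p$.
Each $x\in M'$ defines an automorphism of $M$, the Eichler transformation
\begin{equation}\label{Eq3}
E_x:\quad e\mapsto e+x-q(x)f,\qquad f\mapsto f,\qquad y\mapsto y-(x,y)f\quad(y\in M').
\end{equation}

\begin{prop}\label{P1}
A null-generated $\ZZ_p$-lattice $M$ of rank $n$ and Witt index $w$ is a sum of $\min\{6,\,n-w+1\}$ null submodules.
\end{prop}

\paragraph{Proof.}
Write $M=H\perp M'$ as in Lemma~\ref{L1}.
Suppose $M'$ is generated by null submodules $N_1,\ldots,N_r$ and vectors $x_3,\ldots,x_r$, any of which may be zero.
The $r$ submodules
$$
\ZZ_pf+N_1,\qquad \ZZ_pe+N_2,\qquad E_{x_i}(\ZZ_pe+N_i)\quad(3\le i\le r)
$$
are null.
Their sum contains $e$ and $f$, hence every $x_i$ and $N_i$, and so is $M$.

We may take $r=6$: this follows from Lemma~\ref{L3}, and is trivial if $\rank M'<4$.
Also $M'$ has a null direct summand of rank $w-1$, and is generated by this and $n-w-1$ further vectors.
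So we may take $r=n-w+1$.~~~$\bsq$

\vspace{.5\baselineskip}
Our lower bounds will come from the following observation.

\begin{lemma}\label{L4}
Let $p$ be odd and $M=T_0\perp T_1\perp R$.
Suppose that $T_0$ is unimodular and $T_0/pT_0$ has no two-dimensional null subspace;
that $T_1$ is zero or of scale $p$, and has no primitive vector of norm divisible by $p^2$;
and that all norms in $R$ are divisible by $p^2$.
If $M$ is a sum of $r$ submodules in which all norms are divisible by $p^2$, then $r\ge\rank T_0+\rank T_1$.
\end{lemma}

\paragraph{Proof.}
Let $L$ be one of the submodules and put $T=T_0\perp T_1$.
The image of $L$ in $T_0/pT_0$ is null, so it has dimension at most 1.
If the $T_0$-component of $x\in L$ lies in $pT_0$, then its $T_1$-component has norm divisible by $p^2$, and so lies in $pT_1$.
Therefore the image of $L$ in $T/pT$ also has dimension at most 1.
The $r$ images must span $T/pT$.~~~$\bsq$

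\section{From $p$-adic sums to rotations}

A null submodule is a $p$-adic limit of larger and larger copies of any given lattice on the same space.
We show that these local copies can be realized by rational rotations, with a single scale factor for all the summands.

\begin{prop}\label{P2}
Let $M$ and $J$ be lattices on a positive definite rational space $V$ of dimension $n$, and let $S$ be a finite set of primes.
Assume either that $n\ge5$ and $S\neq\emptyset$, or that $n\in\{3,4\}$ and $J$ is cubic.
Suppose that

{\rm (i)} for $p\in S$, $M_p$ is a sum of $r$ null submodules;

{\rm (ii)} for $p\notin S$, $M_p$ is a sum of $r$ lattices isometric to $J_p$, and $\theta(SO(J_p))$ contains all units.

\noindent
Then $M=m\gamma_1J+\cdots+m\gamma_rJ$ for some positive integer $m$ and some $\gamma_i\in SO(V)$.
\end{prop}

\paragraph{Proof.}
For $p\in S$ write $M_p=\sum_i N_{i,p}$, where the $N_{i,p}$ are null and, without loss of generality, nonzero.
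For $p\notin S$ write $M_p=\sum_i g_{i,p}J_p$, taking $g_{i,p}=1$ whenever $M_p=J_p$.
We may assume that $g_{i,p}\in SO(V_p)$, because $J_p$ is preserved by the reflection in a vector whose norm has least valuation.
By Nakayama's lemma it is enough to find lattices $L_i=m\gamma_iJ$ with
\begin{equation}\label{Eq4}
(L_i)_p+pM_p=\left\{\begin{array}{ll} N_{i,p}+pM_p, & p\in S,\\ g_{i,p}J_p+pM_p, & p\notin S.\end{array}\right.
\end{equation}
We treat one $i$ at a time and omit it from the notation.

\paragraph{Step 1: The primes in $S$.}
Let $p\in S$ and $W=\QQ_pN_p$.
Write $V_p=(W\oplus W')\perp V_0$, where $W'$ is a null subspace dual to $W$, and let $\pi$ be the projection onto $W$ along $W'\oplus V_0$.
For $A\in GL(W)$ let $[A]\in SO(V_p)$ act as $A$ on $W$, as the contragredient of $A$ on $W'$, and trivially on $V_0$.
It commutes with $\pi$, and $\theta([A])=\det A$ modulo squares.

Choose $A$ with $A(\pi J_p)=N_p$, and put $g_p=[A]$ and $a_p=[p^{-1}I]$.
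The map $p^ka_p^k$ is multiplication by $1$, $p^k$, $p^{2k}$ on $W$, $V_0$, $W'$ respectively, so it tends to $\pi$ as $k\to\infty$.
Since $\pi g_pJ_p=N_p$,
\begin{equation}\label{Eq5}
p^ka_p^kg_pJ_p+pM_p=N_p+pM_p\qquad\mbox{for all large } k.
\end{equation}

Suppose $n\le4$.
Take one large $k$ for all $i$ and all $p \in S$, and let $m=\prod_{p\in S}p^k$.
The lattice $L$ with completions $p^ka_p^kg_pJ_p$ $(p\in S)$ and $g_pJ_p$ $(p\notin S)$ satisfies \eqref{Eq4} and belongs to the genus of $mJ$.
In these dimensions a cubic lattice is the only class in its genus \cite[Chap.~16]{SPLAG}, and it has a reflection, so $L=m\gamma J$ with $\gamma\in SO(V)$.
From now on $n\ge5$.

\paragraph{Step 2: Spinor norms.}
Let $t$ be the product of the finitely many primes $p$ for which $\theta(g_p)$ has odd valuation.
Each $\theta(g_p)$ can be changed by an arbitrary unit.
For $p\notin S$ we multiply $g_p$ on the right by an element of $SO(J_p)$, and for $p\in S$ we follow $A$ by a linear automorphism of $N_p$.
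So we may assume that $\theta(g_p)=t$ modulo squares for every $p$.
We still have $g_p\in SO(J_p)$ for almost all $p$, so $g=(g_p)$ is a point of $SO(V)$ over the finite adeles $\Af$.

By (F5) there is a $\sigma\in SO(V)$ with $\theta(\sigma)=t$.
Let $G={\rm Spin}(V)$.
Then $g\sigma^{-1}$ has trivial spinor norm at every prime, and so lifts to some $\tilde g\in G(\Af)$.
Fix a prime $\ell\in S$.
For the other primes $p\in S$ fix an even $k$ for which \eqref{Eq5} holds for every $i$.
Let $a$ be the adele with components $a_p^k$ at these primes and 1 elsewhere.
Being squares, $a$ and $a_\ell^2$ lift to elements $\tilde a\in G(\Af)$ and $b\in G(\QQ_\ell)$.

\paragraph{Step 3: Mixing.}
Since $V$ is definite, $X=G(\QQ)\backslash G(\Af)$ is compact and has an invariant probability measure.
The group $G$ is simply connected, absolutely almost simple (as $n\ge5$), and isotropic over $\QQ_\ell$.
Two known theorems therefore apply.
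By strong approximation \cite[Theorem 7.12]{PR}, $G(\QQ)G(\QQ_\ell)$ is dense in $G(\Af)$, so the only $G(\QQ_\ell)$-invariant elements of $L^2(X)$ are the constants.
By the Howe-Moore theorem \cite{HM}, the matrix coefficients of a unitary representation of $G(\QQ_\ell)$ without nonzero invariant vectors vanish at infinity.
The powers of $b$ leave every compact set.
It follows that, for nonempty open $O_1,O_2\subseteq X$, the measure of $O_1b^j\cap O_2$ tends to the product of the measures of $O_1$ and $O_2$.
In particular this set is nonempty for all large $j$.

Let $U\subseteq G(\Af)$ consist of the elements that preserve every $M_p$, and that act trivially on $M_p/pM_p$ whenever $p\in S$ or $M_p\ne J_p$.
Let $U'$ be the stabilizer of $\sigma J$ in $G(\Af)$.
Both are open subgroups.
Taking $O_1=G(\QQ)U$ and $O_2=G(\QQ)U'(\tilde a\tilde g)^{-1}$, we find for every large $j$ an element
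$$
\delta=u\,b^j\,\tilde a\,\tilde g\,u'\in G(\QQ),\qquad u\in U,\quad u'\in U'.
$$
Let $\gamma\in SO(V)$ be the rotation $\sigma$ followed by the rotation defined by $\delta$.
Then $\gamma J_p$ equals $u_\ell a_\ell^{2j}g_\ell J_\ell$ for $p=\ell$, equals $u_pa_p^kg_pJ_p$ for the other $p\in S$, and equals $u_pg_pJ_p$ for $p\notin S$.
Put
$$
m=\ell^{2j}\prod_{p\in S,\ p\neq\ell}p^k .
$$
By \eqref{Eq5} and the definition of $U$, the lattice $m\gamma J$ satisfies \eqref{Eq4} when $j$ is large.
As every large $j$ works, the same $j$, and hence the same $m$, can be used for $i=1,\ldots,r$.~~~$\bsq$

\section{Intersections of cubic lattices}

We now prove Theorems~\ref{T1} and \ref{T2}.
The case $n=1$ is trivial.
A two-dimensional intersection of square lattices is invariant under a quarter turn, and so is itself square.
Assume then that $n\ge3$, $\Gamma\subseteq\ZZ^n$ and $M=\Gamma^\ast\supseteq\ZZ^n$.

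\paragraph{The conditions are necessary.}
Suppose $M$ is a sum of lattices congruent to $\ZZ^n$.
For odd $p$ the lattice $\ZZ_p^n$ is null-generated, and hence so is $M_p$.
This is (a).

If some norm in $M_2$ is not in $\ZZ_2$, then after the scaling in Lemma~\ref{L1} the form $q$ is even on every summand, and $M_2$ is null-generated by part (ii) of that lemma.

Otherwise the correct scaling is $q(x)=x\cdot x$ and $(x,y)=2x\cdot y$, where the dot is the standard inner product.
Then $M_2\subseteq\frac12\ZZ_2^n$, and $2M_2/2\ZZ_2^n$ is a binary code with all weights divisible by 4.
If a codeword $v$ has $v_i=1$ and $v_j=0$, then Lemma~\ref{L1}(iii) holds with $x=e_i+e_j$ and $y=\frac12v$.
If there is no such word, then either $M_2=\ZZ_2^n$, or $4\mid n$ and $M_2=(D_n^\ast)_2$.
In the second case, when $8\mid n$, Lemma~\ref{L1}(iii) holds with $x=(\frac12,\ldots,\frac12)$ and $y=e_1$.
This proves (b).

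\paragraph{The conditions are sufficient, with $r=c(n)$.}
Assume (a) and (b).
If $M_2$ is not null-generated, then either it is $\ZZ_2^n$, or $n\equiv4\pmod8$ and it is $\ZZ_2^n+(D_n^+)_2$.
For these $n$ the lattice $D_n^+$ is odd and unimodular.
So by (F4), in either case $M_2$ is a sum of at most two lattices isometric to $\ZZ_2^n$.

Now suppose $M_p$ is null-generated.
For odd $p$ the Witt index of $\QQ_p^n$ is at least $1,2,2,2,3,4$ when $n=3,4,\ldots,8$.
For $p=2$ it is 0 when $n\le4$ and $n-4$ when $5\le n\le8$.
By Proposition~\ref{P1}, $M_p$ is a sum of $c(n)$ null submodules, except possibly when $n=3$ or $(n,p)=(5,2)$.

In these two exceptional cases we show instead that $M_p$ is a sum of $c(n)=n-1$ lattices isometric to $p^j\ZZ_p^n$, for some integer $j=j_p$.
Rescale the form so that $M_p=H\perp M'$ as in Lemma~\ref{L1}.
The space $\QQ_pM'$ has an orthogonal basis of vectors of equal norm.
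This is trivial for $n=3$, and for $n=5$ it follows by Witt cancellation from $\QQ_2^5\cong\QQ_2H\perp\diag(-1,-1,-1)$.
Multiply the basis by a power of $p$ so that its span $L'$ lies in $M'$ but not in $pM'$, and let $\nu\in\ZZ_p$ be the common norm.
Put
$$
L=(\ZZ_pe+\ZZ_p\nu f)\perp L'\subseteq M_p .
$$
In the original form, $L$ consists of a single Jordan constituent, of scale $p^s$ say, and has a vector whose norm has valuation $s$.
Its determinant is a square and $n$ is odd, so $s=2j$ is even.
By (F4), $L$ is isometric to $p^j\ZZ_p^n$.
Now $L$ contains $e$ and a primitive vector $y$ of $M'$.
Extend $y$ to a basis $y,x_3,\ldots,x_{n-1}$ of $M'$.
Then $M_p$ is the sum of $L$, the image of $L$ under the interchange of $e$ and $f$, and the $n-3$ lattices $E_{x_i}L$ given by \eqref{Eq3}.

Call a prime $p$ {\em exceptional} if $M_p$ is null-generated, $M_p\neq\ZZ_p^n$, and $n=3$ or $(n,p)=(5,2)$.
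Let $J=(\prod p^{j_p})\ZZ^n$, the product being over the exceptional primes.
Let $S$ consist of the other primes at which $M_p$ is null-generated and differs from $\ZZ_p^n$, together with the prime 3 if $n\ge5$.
By what we have shown and (F5), Proposition~\ref{P2} applies with $r=c(n)$.
This completes the proof of Theorem~\ref{T2} and of the upper bound in Theorem~\ref{T1}.

\paragraph{The bound is attained.}
Let $M$ be the lattice listed in Table~\ref{TS}.
It is null-generated at every odd prime, because its unimodular constituent has rank at least 3, except for $(n,p)=(3,5)$, where $x^2+y^2$ represents zero mod 5.

Recall that $\ZZ^4$ has a cubic sublattice of minimal norm $N$ for every $N \ge 1$, and that $\ZZ^2$ has one whenever $N$ is a sum of two squares.
It follows that $M$ has a cubic sublattice of minimal norm $5$ if $n=3$, of minimal norm $9$ if $n=4$, and of minimal norm $27$ if $5\le n\le8$ (group the entries $1,1,1,9$ together).
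For $n\ge9$ it has one of minimal norm $45^2$ (group $3,3,27,27$ together, and $5,45$ together).
In each case the index is odd.
By Theorem~\ref{T2}, $M^\ast$ is an intersection of congruent cubic lattices.

For $n=3$ the lattice $M$ is not cubic, so two are needed.
Let $n\ge4$, and let $L\subseteq M$ be any cubic lattice, of minimal norm $N$.
Then $NM^\ast\subseteq NL^\ast=L\subseteq M$, so each diagonal entry in the table divides $N$.
In particular all norms in $L$ are divisible by 9.
Apply Lemma~\ref{L4} with $p=3$, where $T_0$ is $\diag(1,1,1)$ or $\diag(1,1,1,5)$, and $T_1$ is $0$, $\diag(3)$ or $\diag(3,3)$.
The hypotheses hold because $5\equiv-1$ is not a square mod 3.
Hence $r\ge\rank T_0+\rank T_1=c(n)$, even if the cubic lattices are allowed to have different sizes.~~~$\bsq$

\paragraph{Examples.}
If a rational lattice is similar to a sublattice of odd index in $\ZZ^n$, then the exponent of 2 in its determinant is a multiple of $n$.
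This fails for the face-centered and body-centered cubic lattices, and $\QQ_2^3$ has no nonzero null vectors.
So neither is an intersection of congruent cubic lattices, and the use of other components for them in \cite{SB} could not have been avoided.

The same conclusion holds for $E_7$, although it is similar to a sublattice of $\ZZ^7$.
Its determinant is 2, and when $E_7^\ast$ is scaled as in Lemma~\ref{L1} all its inner products are even.

\section{Other component lattices}

\paragraph{Proof of Theorem~\ref{T3}.}
Put $J=K^\ast$ and $V=\QQ J$.
A sum of null-generated lattices is null-generated, so the condition is necessary.
Conversely, let $M=\Gamma^\ast$ be null-generated at every prime.
Let $S$ consist of 2 and the primes at which $J_p$ is not unimodular or differs from $M_p$.
Then Propositions~\ref{P1} and \ref{P2} write $M$ as a sum of six congruent lattices similar to $J$.

Now let $n\ge9$.
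Choose an odd prime $p$ and a nonsquare unit $\epsilon\in\ZZ_p$, and put $T_0=\diag(1,1,1,\epsilon)$ and $T_1=\diag(p,-\epsilon p)$.
By (F1) we can embed $T_0\perp T_1$ in $V_p$.
Let $R$ be an integral lattice on its orthogonal complement.
For $s\ge1$, define $M$ to agree with $J$ away from $p$ and to have
$$
M_p=T_0\perp T_1\perp p^sR .
$$
Then $M$ is null-generated at every prime and a multiple of $M^\ast$ lies in $K$, so $M^\ast$ is an intersection of six congruent lattices similar to $K$.

Suppose $L\subseteq M$ is the image of $J$ under a similarity that multiplies norms by $\lambda$.
Then $\lambda$ is rational, and if $v_p$ is the $p$-adic valuation,
$$
n\,v_p(\lambda)+v_p(\det J)\ \ge\ v_p(\det M)\ \ge\ 2s(n-6).
$$
If $s$ was chosen large enough, this forces all norms in $L_p$ to be divisible by $p^2$.
By Lemma~\ref{L4}, $M$ is not a sum of five such lattices.~~~$\bsq$

\vspace{.5\baselineskip}
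The theorem applies to $K=A_2^m$ $(m\ge3)$ and $K=D_4^m$ $(m\ge2)$.
These lattices are similar to their duals, and at each odd prime their unimodular constituent has rank at least 3.
At $p=2$ we use Lemma~\ref{L1}(iii), with $x$ a sum of two roots from different summands and $y$ a root having inner product 1 with the first of them.

\section{The Leech, Barnes-Wall and Coxeter-Todd lattices as intersections of two lattices}

\paragraph{Proof of Theorem~\ref{T4}.}
An orthogonal sum of rescaled hyperbolic planes is a sum of two null submodules, spanned by the $e$'s and by the $f$'s.
Also, by repeated use of Lemma~\ref{L1}, a unimodular $\ZZ_p$-lattice on which $q$ is integral is an orthogonal sum of copies of $H$ and a lattice of rank at most 2 without nonzero null vectors.
For $p=2$ this last summand is $0$ or $A_2$.

Suitably scaled, $BW_n$ is even and is either unimodular or 2-modular, the latter meaning that it is isometric to $\sqrt2$ times its dual \cite{Queb}.
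So we may take $M$, a lattice similar to $\La^\ast$, to be even and either unimodular or 2-modular.
In all cases $8\mid n$ and $\QQ M\cong\QQ^n$.
(An even unimodular lattice is in the genus of $E_8^{n/8}$, and $BW_n$ has a cubic sublattice.)
Thus $V_p$ is a sum of hyperbolic planes for every $p$.

If $M_p$ is unimodular, it is therefore a sum of copies of $H$.
Otherwise $p=2$ and $M_2$ has constituents of scales 1 and 2.
Both are rescaled even unimodular lattices, since $M$ and $\sqrt2M^\ast$ are even.
After the rescaled hyperbolic planes have been removed, what is left is $0$, $A_2$, $\sqrt2A_2$ or $A_2\perp\sqrt2A_2$.
The last three have no nonzero null vectors over $\QQ_2$, so nothing is left.
Hence every $M_p$ is a sum of two null submodules.
Place a lattice $J$ similar to $K^\ast$ on $V$, choose $S$ as in Section 6, and apply Proposition~\ref{P2} with $r=2$.
The lattices $A_2^{n/2}$ and $D_4^{n/4}$ are permitted as $K$ because they are sublattices of $E_8^{n/8}$.

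The Coxeter-Todd lattice $M=K_{12}$ is even, has determinant $3^6$, is similar to its dual, and contains $J=\sqrt2A_2^6$ with index $2^6$ \cite[Chap.~4]{SPLAG}.
So $M_2$ is $H^6$ or $H^5\perp A_2$.
The second has determinant $-3$, which is not a 2-adic square, so $M_2\cong H^6$.
For odd $p$ we have $M_p=J_p$, and (F5) applies.
Now use Proposition~\ref{P2} with $S=\{2\}$ and $r=2$.~~~$\bsq$

\vspace{.5\baselineskip}
In particular the Leech lattice is the intersection of two congruent lattices similar to $D_4^6$, even though, as was pointed out in \cite{SB}, its minimal vectors cannot be partitioned into root systems of that type.

\section{Conclusions and comments}

If the size of the cubes is prescribed, there is no bound independent of $n$.
Let $n=3t+1$, $t\ge2$, and take $t$ sets of four coordinates that all contain the first coordinate and are otherwise disjoint.
Let $M$ be generated by $\ZZ^n$ and the $t$ vectors that equal $\frac12$ on one of these sets and 0 elsewhere.
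The unit vectors of $M$ are the $\pm e_i$ and the vectors $(\pm\frac12,\pm\frac12,\pm\frac12,\pm\frac12)$ supported on one of the sets.
Two vectors of the second kind on different sets have inner product $\pm\frac14$, so an orthonormal basis involves at most one set.
One basis for each set is enough to generate $M$, and no set can be omitted.
Thus $M^\ast$ is the intersection of $(n-1)/3$ rotated copies of $\ZZ^n$ and no fewer, while by Theorem~\ref{T1} six cubic lattices of a suitable size suffice.

The decompositions found here need not have any symmetry, and the proof of Proposition~\ref{P2} gives no estimate for the scale factor $m$.
We therefore make no claim about the quality of the associated quantizers.
It would be useful to know how small $m$ can be.

Finally, Theorem~\ref{T3} places a condition on $K$.
The cubic lattice violates it at $p=2$, and yet obeys the same bound.
We do not know whether six, or any other constant, is a bound for every rational component lattice.

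\end{document}
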